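# Penalized NCP-functions and the worst-case complexity of derivative-free descent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the penalty term in the NCP-functions $\psi_{\alpha,\theta,p}$ of Chen, Huang and She affects derivative-free descent for monotone complementarity problems. Assuming a smooth mapping and a bounded level set, we count the steps needed to bring the merit function below $\varepsilon^2$. Let $q=p$ if $\theta=1$ and $q=\min\{p,2\}$ otherwise. Allow any step sizes in $(0,1]$ that keep the merit function within a fixed multiple of its initial value. The best worst-case count then has exact order $\varepsilon^{-2q}$ without the penalty, $\varepsilon^{-4q/(q+1)}$ with it, and $\varepsilon^{-2}$ with it under strict complementarity. An explicit algorithm attains all three orders. The original line search, with equal backtracking factors, also gains from the penalty. Under strict complementarity its exact order is $\varepsilon^{-(q+1)}$, and no line search with bounded memory improves on this.

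**Keywords** NCP-function · Penalized · Derivative-free algorithm · Iteration complexity · Lower bounds

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$

It can be turned into an unconstrained minimization problem by means of an NCP-function, that is, a function on $\mathbb R^2$ whose zeros are the pairs $a\ge0$, $b\ge0$ with $ab=0$. For $p>1$ and $\theta\in(0,1]$, Hu, Huang and Chen [8] introduced

$$\phi_{\theta,p}(a,b)=\big(\theta|a|^p+\theta|b|^p+(1-\theta)|a-b|^p\big)^{1/p}-a-b ,$$

which is the Fischer–Burmeister (FB) function when $\theta=1$ and $p=2$. Chen, Huang and She [4] added a penalty with weight $\alpha\ge0$:

$$\psi_{\alpha,\theta,p}(a,b)=\frac\alpha2(ab)_+^2+\frac12\phi_{\theta,p}(a,b)^2,\qquad \Psi_{\alpha,\theta,p}(x)=\sum_{i=1}^n\psi_{\alpha,\theta,p}(x_i,F_i(x)).$$

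Merit functions of this type can be decreased without using the Jacobian of $F$ [6]. Yamada, Yamashita and Fukushima [10] proposed the penalized FB function and the search direction used below. They showed that accumulation points are solutions when $F$ is monotone, and that convergence is linear when $F$ is strongly monotone. Linear rates for related penalized functions appear in [3, 12], and complexity bounds for a Jacobian-based method in [9]. We know of no published rate for this derivative-free method on merely monotone problems.

The established benefits of the penalty are bounded level sets and global error bounds, which concern points far from the solution set. Near that set, $\Psi_{\alpha,\theta,p}$ and $\Psi_{0,\theta,p}$ have the same order [4, Corollary 3.1]. Yet the penalized algorithm took fewer iterations in 236 of 316 comparisons reported in [4]. This suggests a question: *does the penalty change the order of convergence, and if so, by how much?*

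We show that it does. The answer depends on $\theta$ and $p$ only through

$$q=\begin{cases}p,&\theta=1,\\ \min\{p,2\},&\theta<1.\end{cases}$$

Suppose that $F$ is monotone, that $\nabla F$ is locally Lipschitz if $p<2$, and that the level set at twice the initial merit value is bounded. The table gives the exponent of $1/\varepsilon$ in the worst-case number of steps needed to reach $\Psi_{\alpha,\theta,p}\le\varepsilon^2$. The worst case is taken over problems and over starting points in a level set. Values for the FB function are in brackets.

| | Algorithm of [4], with $\gamma=\rho$ | Best step sizes |
|---|---|---|
| $\alpha=0$ | $2q$ [4] | $2q$ [4] |
| $\alpha>0$, strict complementarity | $q+1$ [3] | $2$ [2] |
| $\alpha>0$, general | from $q+1$ to $q+\frac{2q}{q+1}$ [3 to 10/3] | $\frac{4q}{q+1}$ [8/3] |

Here $\rho$ and $\gamma$ are the backtracking factors of Algorithm 4.1. The last column refers to the step sizes of Definition 5.1, and its exponents are attained by Algorithm 4.2. Five entries are exact, and the sixth is determined only up to the stated interval. Since $q>1$, every penalized exponent is smaller than $2q$.

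The gain cannot be seen in a single step. The guaranteed descent comes from the product of the two partial derivatives of $\psi_{\alpha,\theta,p}$. Near the boundary of the quadrant, the penalty raises the order of this product only on the inner side. However, a bounded sequence must move down about as far as it moves up in each coordinate, and it moves down only on that side. We use this to turn a one-sided estimate into a rate.

Our results concern this family of methods. Outside it, the order $\varepsilon^{-2}$ is known for extragradient [1] and regularized forward steps [5], and anchoring gives $\varepsilon^{-1}$ [11].

Section 2 collects known facts, and Section 3 proves new estimates for the penalized function. Section 4 contains the algorithms and upper bounds, Section 5 the lower bounds, and Section 6 concluding remarks.

Throughout, $a_+=\max\{a,0\}$, norms are Euclidean, and $\mathcal L(\Psi,\tau)=\{x:\Psi(x)\le\tau\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the parameters, on $F$ and on the bounded set under consideration, but not on $\varepsilon$, the starting point or the iteration. We write $f\asymp g$ for $cg\le f\le Cg$.

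## 2 Preliminaries

We abbreviate $\phi_{\theta,p},\psi_{\alpha,\theta,p},\Psi_{\alpha,\theta,p}$ to $\phi,\psi,\Psi$. Subscripts $a,b$ denote partial derivatives. For $z=(a,b)$ we put $\mu=\min\{a,b\}$.

**Definition 2.1** The mapping $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y$. The NCP is *strictly feasible* if $F(\hat x)>0$ for some $\hat x>0$. It is *strictly complementary* if every solution satisfies $x^*+F(x^*)>0$.

The following facts are in [4, Lemmas 3.2 and 3.3, their proofs, and Theorem 3.3].

**Lemma 2.1**

(a) *$\psi$ is a continuously differentiable NCP-function. For $z\ne0$,*
$$\psi_a=\phi\phi_a+\alpha b(ab)_+,\qquad \psi_b=\phi\phi_b+\alpha a(ab)_+ .$$

(b) *$\phi_a,\phi_b\le0$ for $z\neq0$. Moreover, $\phi_a=0$ only if $a>0=b$, and $\phi_b=0$ only if $b>0=a$.*

(c) *$|\phi|\asymp|\mu|$ and $\phi\mu\le0$ on $\mathbb R^2$.*

(d) *If $p\ge2$, then $\nabla\psi$ is Lipschitz on bounded sets.*

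(e) *If $\alpha>0$, $F$ is monotone and the NCP is strictly feasible, then all level sets of $\Psi$ are bounded.*

Consequently, each of the four terms in (a) is zero or has the sign of $\mu$. On bounded sets, $\psi\asymp\mu^2$ and $\|\nabla\psi\|\le C|\mu|$.

The following assumption is in force in Sections 3 and 4.

**Assumption 2.1** $F$ is monotone and continuously differentiable, and $\nabla F$ is locally Lipschitz if $p<2$. The number $\tau>0$ is such that $S=\mathcal L(\Psi,2\tau)$ is bounded.

Put $z_i(x)=(x_i,F_i(x))$ and $\mu_i(x)=\min\{x_i,F_i(x)\}$. Define

$$u_i(x)=\psi_a(z_i(x)),\qquad v_i(x)=\psi_b(z_i(x)),\qquad r(x)=\sqrt{\Psi(x)},$$
$$D(x)=\langle u(x),v(x)\rangle,\qquad d(x,s)=-v(x)-s\,u(x)\quad(0\le s\le1).$$

On $S$, the quantity $r(x)$ is comparable to the natural residual $\|(\mu_i(x))_i\|$. The sign property gives

$$\|v\|\le\|d\|\le Cr,\qquad \|u\|\le Cr\qquad\text{on }S. \tag{1}$$

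All points $x+td(x,s)$ with $x\in S$ and $0<t\le1$ lie in one fixed ball, on which $F$ is Lipschitz. Finally, set

$$\beta=\begin{cases}q&\text{if }\alpha=0,\\ 1&\text{if }\alpha>0\text{ and the NCP is strictly complementary},\\ 2q/(q+1)&\text{otherwise,}\end{cases}$$

and $\nu=2+\beta$. Note that $\beta\ge1$.

## 3 Properties of the penalized NCP-function

We begin with the behavior of $\psi$ near the positive $a$-axis. The $b$-axis is covered by symmetry.

**Lemma 3.1** *Let $a>0$, $\xi=b/a$ and $|\xi|\le1/2$. Then $|\phi_a|\asymp|\xi|^q$ and*

$$|\psi_a|\le C|b||\xi|^q+\alpha ab_+^2,\qquad |\psi_b-(2-\theta)^2b|\le C|b||\xi|^{q-1}+\alpha a^2b_+ .$$

*If $|\xi|>0$ is small enough, then $\psi_{bb}\ge1/2$.*

*Proof* Let $H(z)=\phi(z)+a+b$ and $f(\xi)=\phi(1,\xi)$, so that $\phi=af(\xi)$. We have $f(0)=0$ and $f'(0)=-(2-\theta)$. For $\xi\ne0$, differentiation gives

$$f''(\xi)=(p-1)\theta H(1,\xi)^{1-2p}\Big[\theta|\xi|^{p-2}+(1-\theta)(1-\xi)^{p-2}\big(1+|\xi|^{p-2}\big)\Big]\asymp|\xi|^{q-2}.$$

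Hence $\phi_b=f'=-(2-\theta)+O(|\xi|^{q-1})$ and $\phi=-(2-\theta)b+O(|b||\xi|^{q-1})$. Also

$$-\phi_a=\xi f'-f=\int_0^\xi yf''(y)\,dy\asymp|\xi|^q .$$

The two inequalities now follow from Lemma 2.1(a). Finally, $\psi_{bb}\ge (f')^2+ff''$, which tends to $(2-\theta)^2\ge1$ as $\xi\to0$. □

Define $\zeta(z)=|\mu|(|\mu|/\|z\|)^{q/2}$ and $\zeta(0)=0$. This function is positively homogeneous of degree one and locally Lipschitz away from the origin. It is therefore Lipschitz, and $\zeta\le|\mu|$. Part (b) of the next lemma is a weighted variant of [4, Proposition 3.2].

**Lemma 3.2** *On bounded sets,*

(a) $\psi_a\psi_b\ge c\big(\zeta^2+\alpha\mu_+^3\|z\|\big)$;

(b) $\psi\le\psi_a^2+C\psi_b^2$.

*Proof* We may assume $z\ne0$.

(a) Euler's identity $a\phi_a+b\phi_b=\phi$ gives

$$\psi_a\psi_b=\phi^2\phi_a\phi_b+\alpha(ab)_+\phi^2+\alpha^2(ab)_+^3 .$$

The second term is at least $c\alpha\mu_+^3\|z\|$. It remains to show that $\phi_a\phi_b\ge c(|\mu|/\|z\|)^q$. On the cone $|b|\le a/2$ we have $|\phi_b|\ge c$, so this follows from Lemma 3.1. The cone $|a|\le b/2$ is symmetric. Elsewhere $\phi_a\phi_b\ge c$ by Lemma 2.1(b), homogeneity and compactness.

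(b) Since $2-\theta\ge1$, there is $\eta>0$ such that $|\phi_a|\ge\frac34$ and $|\phi|\ge\frac34|a|$ on the cone $|a|\le\eta b$. The two terms of $\psi_a$ do not have opposite signs, so on this cone

$$\psi_a^2\ge\phi^2\phi_a^2+2\alpha b(ab)_+|\phi\phi_a|\ge\tfrac9{16}\big(\phi^2+2\alpha(ab)_+^2\big)\ge\psi .$$

Outside it, $|\phi_b|\ge c$, and so $\psi_b^2\ge c\mu^2\ge c\psi$. □

For $p<2$ the gradient of $\psi$ is not Lipschitz, and we need a substitute for Lemma 2.1(d). Let $\ell$ run over the linear forms $a$, $b$, $a-b$, with weights $\theta_\ell=\theta,\theta,1-\theta$. Put

$$g(y,e)=e^2(|y|+|e|)^{p-2},\qquad g(0,0)=0 .$$

For $p<2$, this function is continuous and nondecreasing in $|e|$. It satisfies $g(y,e)\le|e|^p$ and $g(y,\lambda e)\le\lambda^2g(y,e)$ for $\lambda\ge1$.

**Lemma 3.3** *Let $p<2$. For $z,h$ in a bounded set,*

$$\|\nabla\psi(z+h)-\nabla\psi(z)\|\le C(\|h\|+\zeta(z)), \tag{2}$$

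$$|\psi(z+h)-\psi(z)-\langle\nabla\psi(z),h\rangle|\le C\|h\|^2+C\zeta(z)^{2-p}\sum_\ell g(\ell(z),\ell(h)). \tag{3}$$

*Proof* The penalty has a Lipschitz gradient on bounded sets, so it suffices to treat $\phi^2/2$. Off the three lines $\ell(z)=0$, its Hessian is

$$\nabla\phi\nabla\phi^T-(p-1)\frac{\phi}{H}\nabla H\nabla H^T+(p-1)\phi H^{1-p}\sum_\ell\theta_\ell|\ell(z)|^{p-2}\,\nabla\ell\,\nabla\ell^T .$$

The first two terms are bounded. If $|\ell(z)|\ge|\mu|$, the coefficient of $\nabla\ell\,\nabla\ell^T$ is $O((|\mu|/\|z\|)^{p-1})$, hence bounded. If $|\ell(z)|<|\mu|$, then $\|z\|\le3|\mu|$. In that case $\zeta(z)\asymp\|z\|$, and the coefficient is $O(\zeta(z)^{2-p}|\ell(z)|^{p-2})$.

By continuity we may assume that $z$ lies on none of the lines. Integrate along the segment from $z$ to $z+h$, using $\zeta(z+\xi h)\le\zeta(z)+C\|h\|$ and

$$\int_0^1|y+\xi e|^{p-2}d\xi\le C(|y|+|e|)^{p-2}.$$

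The left side of (2) is at most $C\|h\|+C(\zeta(z)+\|h\|)^{2-p}\|h\|^{p-1}$, which proves (2). The left side of (3) is at most

$$C\|h\|^2+C(\zeta(z)+\|h\|)^{2-p}\sum_\ell g(\ell(z),\ell(h)).$$

Since $g(y,e)\le|e|^p$, this proves (3). □

We now pass to the merit function. Let $Z(x)=\max_i\zeta(z_i(x))$.

**Proposition 3.1** *For $x\in S$ and all $i$,*

$$D(x)\ge cZ(x)^2,\qquad D(x)\ge c\,r(x)^{2+q},\qquad D(x)\ge c\,(\mu_i(x))_+^{\nu}.$$

*Proof* On bounded sets $\zeta^2\ge c|\mu|^{2+q}$. Thus Lemma 3.2(a) gives the first two inequalities, and the third when $\alpha=0$.

Let $\alpha>0$ and $\mu>0$. The weighted arithmetic–geometric mean inequality gives

$$\psi_a\psi_b\ge c\big(\mu^{2+q}\|z\|^{-q}\big)^{\frac1{q+1}}\big(\mu^3\|z\|\big)^{\frac q{q+1}}=c\,\mu^{2+\frac{2q}{q+1}} .$$

Suppose in addition that the NCP is strictly complementary. By compactness, there is $\bar r>0$ such that $\|z_i(x)\|\ge c$ for all $i$ whenever $x\in S$ and $r(x)\le\bar r$. For such $x$, Lemma 3.2(a) gives $D\ge c(\mu_i)_+^3$. For the other $x\in S$ we have $D\ge c$, and the same bound holds. □

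For a step from $x$ to $x^+$, put $E(x,x^+)=0$ if $p\ge2$. If $p<2$, put

$$E(x,x^+)=\sum_{i,\ell}\zeta(z_i(x))^{2-p}\,g\big(\ell(z_i(x)),\,\ell(z_i(x^+)-z_i(x))\big).$$

**Proposition 3.2** *Let $x\in S$, $0<t\le1$, $0\le s\le1$, $d=d(x,s)$ and $x^+=x+td$. Then*

$$\Psi(x^+)\le\Psi(x)-tD-ts\|u\|^2+C\big(ts\|u\|\|d\|+t^2\|d\|^2+E(x,x^+)\big). \tag{4}$$

*In particular, if $s=t$, then*

$$\Psi(x^+)\le(1-t^2)\Psi(x)-tD+C\big(t^2r\|d\|+E(x,x^+)\big). \tag{5}$$

*Proof* Let $y=F(x^+)-F(x)$, so that $\|y\|\le Ct\|d\|$. By Lemma 2.1(d) or (3),

$$\Psi(x^+)\le\Psi(x)+t\langle u,d\rangle+\langle v,y\rangle+C(t^2\|d\|^2+E).$$

Here $\langle u,d\rangle=-D-s\|u\|^2$. Monotonicity gives $\langle d,y\rangle\ge0$, so

$$\langle v,y\rangle=-\langle d,y\rangle-s\langle u,y\rangle\le Cts\|u\|\|d\| .$$

This proves (4). Lemma 3.2(b) gives $\|u\|^2\ge\Psi-C\|v\|^2$, and (5) follows by (1). □

## 4 Algorithms and iteration complexity

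The first algorithm is that of [4].

**Algorithm 4.1**

**Step 0** Choose $x^0$ and $\sigma,\rho,\gamma\in(0,1)$. Set $k=0$.

**Step 1** Stop if $\Psi(x^k)=0$.

**Step 2** Let $m$ be the least nonnegative integer with
$$\Psi\big(x^k+\rho^md(x^k,\gamma^m)\big)\le(1-\sigma\rho^{2m})\Psi(x^k). \tag{6}$$

**Step 3** Set $t_k=\rho^m$ and $x^{k+1}=x^k+t_kd(x^k,\gamma^m)$. Increase $k$ and go to Step 1.

Since $E\le Ct^p$, inequality (4) and Proposition 3.1 show that Step 2 terminates on $S$. They also show that $t_k$ is bounded away from zero as long as $r(x^k)$ is.

Condition (6) asks for a relative decrease of order $t^2$ at each step of size $t$. The second algorithm asks instead for a fixed relative decrease within about $t^{-2}$ steps. Its return to a stored point follows the watchdog idea of [2].

**Algorithm 4.2**

**Step 0** Choose $x^0$ and $\rho\in(0,1)$. Set $k=0$.

**Step 1** Stop if $\Psi(x^k)=0$. Otherwise set $t=1$.

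**Step 2** Starting from $y^0=x^k$, compute $y^{j+1}=y^j+t\,d(y^j,t)$. Halt at the first $j$ for which $\Psi(y^j)\le\frac23\Psi(x^k)$, or $\Psi(y^j)>2\Psi(x^k)$, or $j=\lceil t^{-2}\rceil$.

**Step 3** If $\Psi(y^j)\le\frac23\Psi(x^k)$, set $x^{k+1}=y^j$, increase $k$ and go to Step 1. Otherwise replace $t$ by $\rho t$ and go to Step 2.

For the next two lemmas, consider points

$$x^{k+1}=x^k+t_kd^k,\qquad d^k=d(x^k,s_k),\qquad t_k\in(0,1],\quad s_k\in[0,1],$$

with $x^k\in S$ for $0\le k<N$. Unmarked sums run over these $k$. We write $D_k=D(x^k)$, $E_k=E(x^k,x^{k+1})$, and so on. Put

$$T=\sum t_k,\qquad P=\sum t_k\|d^k\| .$$

The first lemma is the place where the one-sided estimate of Proposition 3.1 is used.

**Lemma 4.1** $P\le C+C\sum t_kD_k^{1/\nu}$.

*Proof* The number $-d_i^k$ is zero or has the sign of $\mu_i(x^k)$. Hence $(-d_i^k)_+\le C(\mu_i(x^k))_+\le CD_k^{1/\nu}$. Moreover,

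$$\sum t_k|d_i^k|=x_i^N-x_i^0+2\sum t_k(-d_i^k)_+ ,$$

and $x^N-x^0$ is bounded. Now sum over $i$. □

The second lemma controls the terms $E_k$. A single one may be large, but only while the sequence is crossing one of the lines $\ell=0$.

**Lemma 4.2** *Suppose that $s_k=t_k$ and $r(x^k)\le R\le\sqrt{2\tau}$ for $k<N$. Then*

$$\sum\frac{E_k}{t_k}\le C\Big(RP+R^2+\sum t_k^{p-1}D_k\Big).$$

*Proof* Only $p<2$ needs proof. We have $\|d^k\|\le CR$ and $Z_k\le CR$. Since $Z$ is Lipschitz on bounded sets, there is a constant $\eta\in(0,1)$ such that $Z_k/2\le Z_j\le2Z_k$ whenever $j\ge k$ and $R(t_k+\dots+t_{j-1})\le\eta Z_k$. We divide the indices into consecutive blocks. Suppose that a block starts at $k$.

*Case 1: $Rt_k>\eta Z_k$.* The block is $\{k\}$, and

$$E_k/t_k\le CZ_k^{2-p}t_k^{p-1}\|d^k\|^p\le CRt_k\|d^k\| .$$

*Case 2: $Rt_k\le\eta Z_k$.* The block is $\{k,\dots,l-1\}$, where $l\le N$ is the largest index with

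$$\Delta:=t_k+\dots+t_{l-1}\le\eta Z_k/R .$$

For $k\le j\le l$ we have $\|x^j-x^k\|\le CZ_k$, and so $\|v^j-v^k\|\le CZ_k$ by (2). For $k\le j<l$ we also have $t_j\|u^j\|\le CZ_k$, and so $\|d^j+v^k\|\le CZ_k$.

Fix $i$ and $\ell$. Put $y_j=\ell(z_i(x^j))$ and $e_j=y_{j+1}-y_j$. Let $w$ be the derivative of $\ell(z_i(\cdot))$ at $x^k$ in the direction $-v^k$. Since $\nabla F$ is locally Lipschitz,

$$|e_j/t_j-w|\le CZ_k\quad(k\le j<l),\qquad |w|\le C\|v^k\|\le CR .$$

Let $L$ be a sufficiently large constant. If $|w|\le LZ_k$, then the $(i,\ell)$ term of $E_j/t_j$ is at most $Ct_j^{p-1}Z_k^2\le Ct_j^{p-1}D_j$.

Suppose that $|w|>LZ_k$. Then $\frac12\le e_j/(t_jw)\le2$ for $k\le j<l$, and $|w|\le C\|v^j\|$ for $k\le j\le l$. Let $y(\cdot)$ be the piecewise linear function on $[0,\Delta]$ that moves from $y_j$ to $y_{j+1}$ in time $t_j$. It is monotone, with slope at least $|w|/2$ in modulus. On its $j$th piece, $|y|\le|y_j|+|e_j|$. Therefore

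$$\sum_{j=k}^{l-1}\frac{g(y_j,e_j)}{t_j}\le4w^2\int_0^\Delta|y(\xi)|^{p-2}d\xi\le C|w|^p\Delta^{p-1}.$$

Thus the $(i,\ell)$ terms of the block total at most $CZ_k^{2-p}|w|^p\Delta^{p-1}$.

If $l=N$, which happens for at most one block, this is at most $CZ_kR\le CR^2$. If $l<N$, then $\eta Z_k<R(\Delta+t_l)$, and it is at most

$$CR|w|(\Delta+t_l)\le CR\sum_{j=k}^{l}t_j\|d^j\| .$$

Each index occurs in at most two of these last sums. Adding over blocks completes the proof. □

**Theorem 4.1** *Let Assumption 2.1 hold and let $\Psi(x^0)\le\tau$. Suppose that either*

(i) *$\gamma=\rho$, or*

(ii) *$\gamma^3\le\rho$ and every solution of the NCP is componentwise positive.*

*Then Algorithm 4.1 reaches $r(x^k)\le\varepsilon$ within $C\varepsilon^{-(q+\beta)}$ iterations.*

*Proof* Let $R\le\sqrt\tau$. Consider $N$ consecutive iterates with $R/2<r(x^k)\le R$, renumbered from $0$. It suffices to prove $N\le CR^{-(q+\beta)}$ and then sum over dyadic values of $R$. By (6),

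$$\sum t_k^2\le4/\sigma. \tag{7}$$

We claim that

$$R^2T+\sum D_k\le C(RP+R^2). \tag{8}$$

*Case (i).* Let $\bar t<1$ be a small constant, and suppose that $t_k\le\bar t$. Then the step $t'=t_k/\rho$ along $d'=d(x^k,t')$ was rejected. We have $\|d'-d^k\|\le Ct_kR$.

If $p<2$, each increment of $\ell(z_i(\cdot))$ over the rejected step equals $1/\rho$ times its increment over the accepted step, up to $O(t_k^2R)$. The properties of $g$ therefore give

$$E(x^k,x^k+t'd')\le CE_k+Ct_k^{2p}R^2 .$$

Combine (5) with the failure of (6), and divide by $t'$:

$$(1-\sigma)t'\Psi(x^k)+D_k\le C\big(Rt_k\|d^k\|+E_k/t_k\big)+C\big(t_k^2+t_k^{2p-1}\big)R^2 .$$

Since $2p-1>1$, the last term can be absorbed on the left when $\bar t$ is small. Hence

$$t_kR^2+D_k\le C\big(Rt_k\|d^k\|+E_k/t_k\big),$$

with $C$ independent of $\bar t$. By (7), at most $C\bar t^{-2}$ steps exceed $\bar t$, and each of them has $t_kR^2+D_k\le CR^2$. Summing and applying Lemma 4.2 gives

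$$R^2T+\sum D_k\le C\Big(RP+\bar t^{-2}R^2+\bar t^{\,p-1}\sum D_k\Big).$$

Fixing $\bar t$ small enough proves (8).

*Case (ii).* By compactness, there is $\bar r>0$ such that $x_i\ge c$ and $|F_i(x)|\le x_i/2$ for all $i$ whenever $x\in S$ and $r(x)\le\bar r$. If $R>\bar r$, the steps are bounded below, so (7) gives $N\le C$ and (8) is immediate.

Let $R\le\bar r$. Then $\|d^k\|\ge\|v^k\|\ge cR$, so $RT\le CP$. Also $|\ell(z_i)|\ge|\mu_i|\ge\zeta(z_i)$ for all $i,\ell$, so $E\le Ct^2\|d\|^2$ at every trial step. Lemma 3.1 and Proposition 3.1 give

$$|u_i|\le C|F_i|^{1+q}+C\alpha(F_i)_+^2\le CD^{2/3}.$$

Every trial pair $(t,s)$ satisfies $s\le t^{1/3}$. If $t_k<1$, then (4) and the rejection of the preceding trial give

$$D_k\le Ct_k^{1/3}D_k^{2/3}R+Ct_kR^2,$$

and hence $D_k\le Ct_kR^2$. For $t_k=1$ this bound follows from (1). Thus (8) holds.

*Conclusion.* Put $Q=P+1$. By (8), $T\le CQ/R$ and $\sum D_k\le CRQ$. Lemma 4.1, Hölder's inequality and (7) give

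$$Q\le C+C\Big(\sum D_k\Big)^{1/\nu}\Big(\sum t_k^2\Big)^{1/\nu}T^{1-2/\nu}\le C+CQ^{1-1/\nu}R^{3/\nu-1}.$$

Since $\nu\ge3$, it follows that $Q\le CR^{3-\nu}=CR^{1-\beta}$. By Proposition 3.1,

$$cNR^{2+q}\le\sum D_k\le CR^{2-\beta},$$

which is the required bound. □

**Theorem 4.2** *Let Assumption 2.1 hold and let $\Psi(x^0)\le\tau$. Then Algorithm 4.2 is well defined and reaches $r(x^k)\le\varepsilon$ within $C\varepsilon^{-2\beta}$ inner steps, discarded ones included. Each inner step evaluates $F$ once.*

*Proof* Fix an outer iterate $x$ and put $R=\sqrt{2\Psi(x)}$. We show that Step 2 succeeds whenever $\kappa:=t/R^\beta$ is below a suitable constant.

Suppose that Step 2 halts at $y^N$. Then $N\le2t^{-2}$, and $r(y^j)\le R$ for $j<N$. Put $X=t\sum_{j<N}D(y^j)$. Sum (5) and apply Lemma 4.2. For small $t$, we obtain

$$\Psi(y^N)\le\Psi(x)-t^2\sum_{j<N}\Psi(y^j)-\frac X2+CtRP+CtR^2 .$$

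Lemma 4.1 and Hölder's inequality give $P\le C+CX^{1/\nu}t^{1/\nu-1}$. By Young's inequality,

$$CtRP\le CtR+CR(tX)^{1/\nu}\le CtR+\frac X2+C(R^\nu t)^{1/(\nu-1)} .$$

Here $(R^\nu t)^{1/(\nu-1)}=R^2\kappa^{1/(1+\beta)}$. Also $tR+tR^2\le C\kappa R^2$, because $\beta\ge1$. For small $\kappa$, therefore,

$$\Psi(y^N)\le\tfrac43\Psi(x)-t^2\sum_{j<N}\Psi(y^j).$$

This excludes $\Psi(y^N)>2\Psi(x)$. If $N=\lceil t^{-2}\rceil$, the subtracted term is at least $\frac23\Psi(x)$, so $\Psi(y^N)\le\frac23\Psi(x)$. Thus Step 2 succeeds.

The last value of $t$ tried is consequently at least $cR^\beta$. The costs $\lceil t^{-2}\rceil$ grow geometrically, so one outer iteration costs at most $CR^{-2\beta}$. Since $\Psi(x^{k+1})\le\frac23\Psi(x^k)$, the costs of the outer iterations with $r(x^k)>\varepsilon$ add up to at most $C\varepsilon^{-2\beta}$. □

## 5 Lower bounds

The lower bounds hold for a class of step-size rules that contains both algorithms.

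**Definition 5.1** Let $K\ge1$. A *$K$-path* is a sequence

$$x^{k+1}=x^k+t_kd(x^k,s_k),\qquad t_k\in(0,1],\quad s_k\in[0,1],$$

with $\Psi(x^k)\le K\Psi(x^0)$ for all $k$. It has *memory $\hat m$* if, for each $k$, we have $\Psi(x^{k+1})\le\Psi(x^j)$ for some $j\ge0$ with $k-\hat m\le j\le k$.

Algorithm 4.1 generates a path with memory $0$ for every choice of $\sigma,\rho,\gamma$. The nonmonotone line search of [7], as used in the experiments of [4], gives memory $5$. The successful inner runs of Algorithm 4.2 form a $2$-path. Constants in this section may depend on $K$ and $\hat m$.

**Lemma 5.1** *Let $F(x)=A(x-\bar x)$ with $A\neq0$ skew-symmetric. There is $\eta>0$ with the following property. Suppose that $0<\delta\le1$, that $\delta/4\le x_i\le4\delta$ for all $i$, and that $0<r=r(x)\le\eta\delta$. Let $d=d(x,s)$ and $x^+=x+td$, with $t\in(0,1]$ and $s\in[0,1]$. Then $-\langle F(x),d\rangle\ge\frac12\|F(x)\|^2$ and*

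$$\ln\Psi(x^+)-\ln\Psi(x)\ge ct^2-Ct\omega,\qquad \omega=(r/\delta)^q+\alpha\delta r. \tag{9}$$

*If $F(x)\le0$ and $F(x^+)\le0$, the term $\alpha\delta r$ may be omitted.*

*Proof* For small $\eta$ we have $|\mu_i|<x_i$. Hence $\mu_i=F_i$ and $\|F\|\asymp r$, and also $\|d\|\le Cr$. On the rectangle with opposite corners $z_i(x)$ and $z_i(x^+)$, we have $a\asymp\delta$ and $|b|\le Cr$. By Lemma 3.1, on this rectangle $|\psi_a|\le Cr\omega$ and $\psi-b^2/4$ is convex in $b$. If $b\le0$ throughout, the penalty does not contribute to the bound on $\psi_a$.

Change $b$ first and then $a$, and sum over $i$:

$$\Psi(x^+)\ge\Psi(x)+t\langle v,Ad\rangle+\tfrac14t^2\|Ad\|^2-Ctr^2\omega .$$

By skew-symmetry, $\langle v,Ad\rangle=-s\langle v,Au\rangle\ge-Cr^2\omega$. Since $\psi_b(a,0)=0$ and $\psi_{bb}\ge1/2$ for small $|b|/a\neq0$,

$$-\langle F,d\rangle\ge\langle F,v\rangle\ge\tfrac12\|F\|^2 .$$

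The vector $F(x)$ lies in the range of $A$, which is $(\ker A)^\perp$. The projection of $d$ onto this space therefore has norm at least $\|F\|/2$, and so $\|Ad\|\ge cr$. Thus $\Psi(x^+)\ge(1+ct^2-Ct\omega)\Psi(x)$. Since $\omega$ is small, taking logarithms gives (9). □

The first example is the standard planar rotation.

**Example 5.1** Let $F(x)=(x_2-1,\,1-x_1)$. The NCP is the optimality system for maximizing $x_1$ over $[0,1]$. It is monotone and strictly feasible. If $|\mu_1|,|\mu_2|<\frac12$, then $x_2>\frac12$, so $\mu_2=F_2$; this gives $x_1>\frac12$, so $\mu_1=F_1$. Thus $(1,1)$ is the only solution, and $\|x-(1,1)\|\le Cr(x)$ whenever $r(x)$ is small. In particular, small level sets are bounded even when $\alpha=0$. Here $\beta=q$ if $\alpha=0$, and $\beta=1$ if $\alpha>0$.

**Theorem 5.1** *In Example 5.1, let $r(x^0)>0$ be sufficiently small and let $0<\varepsilon\le r(x^0)/2$.*

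(a) *Every $K$-path needs at least $c\varepsilon^{-2\beta}$ steps to reach $r\le\varepsilon$.*

(b) *If $\alpha>0$, every path with memory $\hat m$ needs at least $c\varepsilon^{-(q+1)}$ steps.*

*Proof* Lemma 5.1 applies at every step, with $\delta=1$ and $\omega_k\le Cr_k^\beta$. It gives

$$\ln\Psi_{k+1}-\ln\Psi_k\ge ct_k^2-C\omega_k^2. \tag{10}$$

(a) By (10), $\Psi_{k+1}^{-\beta}\le\Psi_k^{-\beta}\exp(C\Psi_k^\beta)\le\Psi_k^{-\beta}+C$. If $r_N\le\varepsilon$, then $\varepsilon^{-2\beta}\le(2\varepsilon)^{-2\beta}+CN$, which proves (a).

(b) Sum (10) from the index $j$ of Definition 5.1 to $k$. The left side is nonpositive, so

$$t_k\le C\max\{\omega_l: k-\hat m\le l\le k,\ l\ge0\}. \tag{11}$$

Let $N$ be the first index with $r_N\le\varepsilon$, and let $k_0$ be the last earlier index with $r_{k_0}\ge2\varepsilon$. By (10), $\Psi_{k+1}\ge\Psi_k/2$. Hence $r_l\le C\varepsilon$ for all $l\ge0$ with $k_0-\hat m\le l\le N$. By (11), $t_k\le C\varepsilon$ for $k_0\le k<N$. On the other hand, (9) gives

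$$\ln4\le\ln\Psi_{k_0}-\ln\Psi_N\le C\varepsilon\sum_{k=k_0}^{N-1}t_k .$$

We have $F(x^{k+1})=F(x^k)+t_kAd^k$, where $Ad=(d_2,-d_1)$. Moreover,

$$\det(F,Ad)=-\langle F,d\rangle\ge\tfrac12\|F\|^2,\qquad \|Ad\|\le C\|F\| .$$

Thus each of these steps increases the polar angle of $F(x^k)$ by an amount between $ct_k$ and $Ct_k$. So $F(x^k)$ makes at least $c/\varepsilon$ complete turns between the indices $k_0+\hat m$ and $N$.

Every turn crosses the middle third of the negative quadrant. While $F(x^k)$ is in that sector, all of $F(x^{k-\hat m}),\dots,F(x^{k+1})$ are negative, since each step turns by only $O(\varepsilon)$. The last assertion of Lemma 5.1 then allows $\omega_l\le C\varepsilon^q$ in (11), so $t_k\le C\varepsilon^q$. Each turn therefore takes at least $c\varepsilon^{-q}$ steps, and $N\ge c\varepsilon^{-q-1}$. □

The values $\rho=1/4$ and $\gamma=1/2$ used in [4] satisfy $\gamma^3\le\rho$. By Theorems 4.1(ii) and 5.1, Algorithm 4.1 with these values takes $\asymp\varepsilon^{-2q}$ iterations on Example 5.1 if $\alpha=0$, and $\asymp\varepsilon^{-(q+1)}$ if $\alpha>0$. This holds as $\varepsilon\to0$ from every nonsolution sufficiently close to $(1,1)$.

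It remains to show that the exponent $4q/(q+1)$ is necessary. For this we place a rotation near a degenerate solution, at the distance where the two terms of Lemma 3.2(a) balance.

**Example 5.2** For $x=(\tilde x,x_4)\in\mathbb R^3\times\mathbb R$, let

$$F(x)=\begin{pmatrix}A\tilde x+x_4\mathbf 1\\ 1-\mathbf 1^T\tilde x\end{pmatrix},\qquad A=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad \mathbf 1=(1,1,1)^T .$$

The Jacobian is skew-symmetric, and $(\frac14,\frac14,\frac14,1)$ is strictly feasible. For $\alpha>0$, Assumption 2.1 therefore holds for every $\tau$. The solution $x=0$ is not strictly complementary, so $\beta=2q/(q+1)$.

**Theorem 5.2** *In Example 5.2, let $\alpha>0$. For every sufficiently small $\varepsilon$, there is a point $x^0$ with $r(x^0)\le C\varepsilon$ from which every $K$-path needs at least $c\varepsilon^{-4q/(q+1)}$ steps to reach $r\le\varepsilon$.*

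*Proof* Put $\delta=\varepsilon^{(q-1)/(q+1)}$. Then $\varepsilon=o(\delta)$ and

$$(\varepsilon/\delta)^q=\delta\varepsilon=\varepsilon^\beta,\qquad(\varepsilon/\delta)^{q-1}=\delta^2. \tag{12}$$

Take $x^0=(\delta+L\varepsilon,\ \delta-L\varepsilon,\ \delta,\ 0)$, where the constant $L$ is chosen so that $2\varepsilon\le r(x^0)\le C\varepsilon$. Along a $K$-path we have $r_k\le C\varepsilon$, so $|\mu_i(x^k)|\le C_1\varepsilon$ for a fixed $C_1$.

Let $\lambda_k=\mathbf 1^T\tilde x^k/3$. Let $N$ be the first index at which $r_N\le\varepsilon$ or $\lambda_N\notin[\delta/2,2\delta]$. If there is no such index, there is nothing to prove.

We claim that, for $k\le N$,

$$x_4^k=0,\qquad \delta/4\le x_i^k\le4\delta\quad(i=1,2,3).$$

This holds for $k=0$. Suppose that it holds for some $k<N$. Then $F_4(x^k)>0$, so $\psi$ and $\nabla\psi$ vanish at $z_4(x^k)$, and $x_4^{k+1}=0$. For $i\le3$ we have $|\mu_i|<x_i^k$, so $\mu_i=F_i$. Hence

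$$\|\tilde x^k-\lambda_k\mathbf 1\|=\|A\tilde x^k\|/\sqrt3\le C_1\varepsilon .$$

Since $\lambda_k\in[\delta/2,2\delta]$ and $\|x^{k+1}-x^k\|\le C\varepsilon=o(\delta)$, the claim holds for $k+1$.

Up to index $N$, the path is therefore a path for the mapping $\tilde x\mapsto A\tilde x$. By Lemma 5.1 and (12),

$$\ln\Psi_{k+1}-\ln\Psi_k\ge ct_k^2-Ct_k\varepsilon^\beta\qquad(k<N). \tag{13}$$

For $i\le3$, Lemma 3.1 and (12) give $v_i=(2-\theta)^2F_i+O(\varepsilon\delta^2)$ and $u_i=O(\varepsilon^2\delta)$. Since $F_1+F_2+F_3=0$,

$$|\lambda_{k+1}-\lambda_k|\le Ct_k\varepsilon\delta^2=Ct_k\delta\varepsilon^\beta. \tag{14}$$

Let $T=\sum_{k<N}t_k$. If $r_N\le\varepsilon$, then (13) gives $\varepsilon^\beta T\ge c$. Otherwise $|\lambda_N-\lambda_0|\ge\delta/2$, and (14) gives the same bound. Summing (13) and using $\Psi_N\le K\Psi_0$, we obtain

$$c\sum_{k<N}t_k^2\le\ln K+C\varepsilon^\beta T\le C\varepsilon^\beta T .$$

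By the Cauchy–Schwarz inequality, $T^2\le N\sum_{k<N}t_k^2\le CN\varepsilon^\beta T$. Hence $N\ge c\varepsilon^{-\beta}T\ge c\varepsilon^{-2\beta}$. □

Theorems 4.1, 4.2, 5.1 and 5.2 together give all entries of the table in Section 1.

## 6 Conclusions

The penalty in $\psi_{\alpha,\theta,p}$ leaves the order of the merit function unchanged on bounded sets, but it improves the worst-case order of derivative-free descent for every $\alpha>0$, $\theta\in(0,1]$ and $p>1$. Under Assumption 2.1, the best exponent among the step-size rules of Definition 5.1 falls from $2q$ to $4q/(q+1)$, and to $2$ under strict complementarity. A line search with bounded memory cannot obtain the full gain, because $q+1>4q/(q+1)$.

Two questions are left open. For $\alpha>0$ without strict complementarity, we have only placed the exponent of Algorithm 4.1 between $q+1$ and $q+2q/(q+1)$. For $\gamma\ne\rho$, our upper bound for that algorithm requires $\gamma^3\le\rho$ and positive solutions.
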